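# Identification of Time-Inhomogeneous Multivariate Diffusions from One Transition Density: The Asymptotically Linear, Time-Analytic Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much of a time-inhomogeneous multivariate diffusion is determined by its transition density over a single sampling interval of arbitrary length. We consider smooth, uniformly elliptic models on $\mathbb R^m$ that are analytic in time and that approach a linear model at infinity, together with their derivatives, at an arbitrarily slow power rate. Two such models with the same linear part have the same transition density if and only if they differ by a change of state variables that is the identity at both sampling dates. The drift and the full diffusion matrix are otherwise unknown, and no reducibility, reversibility or smallness is assumed. The change of variables is trivial if the drift is known, or if the diffusion matrix is time-independent and irreducible. As an application, we prove that maximum likelihood is consistent, up to the same change of variables, at any fixed sampling interval. This holds for compact families of models that repeat with that interval and have a constant, mean-reverting linear part with real eigenvalues.

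## 1 Introduction

A discretely observed diffusion enters its likelihood only through the transition densities between consecutive sampling dates. Closed-form approximations to these densities were introduced by Aït-Sahalia (2002; 2008) and extended to multivariate time-inhomogeneous models by Choi (2013). Yang, Chen and Wan (2017) obtained them for irreducible, non-affine, time-inhomogeneous diffusions by an Itô-Taylor expansion. Any such approximation is useful for estimation only if the exact density determines the model. When the sampling interval $\Delta$ is fixed and the coefficients move between observations, this is far from clear. Even in linear models the data reveal only a few averages of the time-varying parameters.

The Itô-Taylor expansion suggests that nonlinear models may behave better. Its terms are generated by powers of $\partial_t+\mathcal L$, so every time derivative of the coefficients at the sampling date appears somewhere in the series. We show that this information can be extracted from the exact density at one value of $\Delta$, however large.

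Our results concern uniformly elliptic, asymptotically linear diffusions with a common linear part, and there are three of them. First, one transition density determines all time derivatives of the drift and diffusion matrix at the initial date, up to a change of state variables. Second, if the coefficients are also analytic in time, it determines them on the whole interval up to such a change. This covers polynomial trends and trigonometric seasonal terms of any frequency, including exact multiples of the sampling frequency. Third, for a class of periodic mean-reverting models we obtain consistency of the maximum likelihood estimator (MLE) at fixed $\Delta$ without assuming identification.

The aliasing problem goes back to Phillips (1973) and Hansen and Sargent (1983) for linear models; see also Kessler and Rahbek (2004). Hansen and Scheinkman (1995) showed that reversible time-homogeneous processes are identified, and Nickl (2024) developed nonparametric inference in a multivariate reversible model. These arguments use the spectrum of a fixed generator, which a time-inhomogeneous model does not have. Nguyen (2026) established the asymptotic theory of the MLE asked for by Yang et al., for time-homogeneous models with $\Delta\to0$. Aliasing disappears in that limit.

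The closest results come from the literature on inverse problems. Following Caro and Ruiz (2023), Alberola, Aroua and Caro (2026) recover a time-dependent potential from the initial-to-final map of the heat equation. They work in dimension at least two, the diffusion matrix is the identity, and the potential decays super-exponentially. Feizmohammadi (2022) recovers time-dependent leading coefficients, in the isotropic and planar cases, from boundary measurements made continuously in time, assuming that there are no conjugate points. Those authors do not need analyticity in time. In exchange for it, we recover a full diffusion matrix and a general drift from two dates alone, with slow decay and no condition on geodesics.

Several of our tools are borrowed. Expansions of the logarithm of a solution are classical (Fleming and Souganidis, 1986), and outgoing characteristics come from long-range scattering theory (Dereziński and Gérard, 1997). We use the parameter trick for analyticity (Angenent, 1990). The idea of recognizing a point by the values that solutions take there is used by Lassas, Liimatainen and Salo (2020).

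Section 2 states the identification theorems, Section 3 treats the MLE, and Section 4 gives examples. The assumptions, lemmas and proofs are in the Appendix.

We write $\langle x\rangle=(1+|x|^2)^{1/2}$, $\nu(p,q)=p^\top\nu q$ and $\nu:\nabla^2=\sum\nu_{ij}\partial_i\partial_j$. The Jacobian of a vector field $Z$ is $\nabla Z$. The class $\Sigma^k$ consists of the smooth functions on $[0,\Delta]\times\mathbb R^m$ with $|\partial_t^i\partial_x^\alpha F|\le C_{i\alpha}\langle x\rangle^{k-|\alpha|}$ for all $i$ and $\alpha$.

## 2 Identification from One Transition Density

### 2.1 The Model

Fix $m\ge1$ and $\Delta>0$, and consider
$$dX(t)=\mu(t,X(t))\,dt+\sigma(t,X(t))\,dW(t),\qquad 0\le t\le\Delta, \tag{1}$$
on $\mathbb R^m$. The diffusion matrix is $\nu=\sigma\sigma^\top$, the generator is $\mathcal L=\mu\cdot\nabla+\frac12\nu:\nabla^2$, and the transition density is $p(t',x'|t,x)$. We write $\nu_0=\nu(0,\cdot)$.

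Appendix A.1 lists three assumptions: uniform ellipticity, asymptotic linearity, and analyticity in time. The second says that, for some $\delta>0$,
$$\mu(t,x)-A(t)x\in\Sigma^{1-\delta},\qquad \nu(t,x)-N(t)\in\Sigma^{-\delta}.$$
We call $(A,N)$ the *linear part*. This condition places no restriction on the smooth coefficients in any bounded region.

One ambiguity cannot be avoided. Let $\Phi_t$, $0\le t\le\Delta$, be a smooth family of diffeomorphisms of $\mathbb R^m$ with $\Phi_0=\Phi_\Delta=\mathrm{id}$. By Itô's formula, $\Phi_t(X(t))$ has coefficients $\tilde\mu,\tilde\nu$ given by
$$\tilde\mu(t,\Phi_t)=(\partial_t+\mathcal L)\Phi_t,\qquad \tilde\nu(t,\Phi_t)=\nabla\Phi_t\,\nu\,\nabla\Phi_t^\top. \tag{2}$$
We call this model a *relabeling* of $X$. It has the same transition density over $[0,\Delta]$.

We say that $\nu_0$ is *irreducible* if no change of variables turns it into the identity matrix. Equivalently, the Riemannian metric $g=\nu_0^{-1}$ has nonzero curvature somewhere.

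### 2.2 Heuristic Idea of the Identification

The transition density determines, for every unit vector $\xi$ and every $\varepsilon>0$, the value at $s=0$ of
$$S(s,x)=\varepsilon\log\mathbb E^{s,x}\big[e^{\xi\cdot X(\Delta)/\varepsilon}\big]. \tag{3}$$
The backward equation reads
$$\varepsilon\partial_sS+\tfrac12\nu(\nabla S,\nabla S)+\varepsilon\mathcal LS=0. \tag{4}$$
As in the Itô-Taylor expansion, repeated differentiation of (4) expresses $\partial_s^{k+1}S(0,x)$ through the observed function $S(0,\cdot)$ and the derivatives of the coefficients at time $0$.

These time derivatives can also be computed in a second way. Suppose $A=0$. For small $\varepsilon$, the paths that dominate (3) leave every bounded region within a time of order $\varepsilon$, and then move where the model is nearly linear. We therefore expect
$$\varepsilon\,\partial_s^{k+1}S(0,x)\to-\tfrac12N^{(k)}(0)(\xi,\xi). \tag{5}$$
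Equating the two computations gives one restriction on the coefficients at $(0,x)$ for each $k$ and $\xi$. The Appendix proves (5) along subsequences, on an open dense set of $x$. It then shows that these restrictions leave only the freedom (2).

### 2.3 The Identification Theorems

Consider two models $X^1,X^2$ of the form (1) and the condition
$$p^1(\Delta,x'|0,x)=p^2(\Delta,x'|0,x)\qquad\text{for all }x,x'\in\mathbb R^m. \tag{6}$$
For a vector field $Z$, set
$$\mathcal KZ=(\nabla Z)\nu_0+\nu_0(\nabla Z)^\top-(Z\cdot\nabla)\nu_0 .$$
Thus $\mathcal KZ=0$ means that the flow of $Z$ preserves $g$. The first theorem does not use analyticity.

**Theorem 1.** *Let $X^1,X^2$ satisfy Assumptions A.1 and A.2 with the same linear part, and suppose that (6) holds.*

*(i) $\nu^1_0=\nu^2_0$.*

*(ii) Suppose that, for some $j\ge1$ and as $t\downarrow0$,*
$$\nu^2-\nu^1=t^jh(x)+O(t^{j+1}),\qquad \mu^2-\mu^1=t^{j-1}Z(x)+O(t^j). \tag{7}$$
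*Then $jh=\mathcal KZ$.*

*(iii) For every $J$, there is a relabeling of $X^1$ that satisfies Assumptions A.1 and A.2 and whose coefficients differ from those of $X^2$ by $O(t^J)$.*

By (iii), the exact density at one $\Delta$ and the linear part determine the Itô-Taylor expansion of every order at time $0$, up to relabeling. The changes of variables in (iii) depend on $J$ and need not be analytic in time, even when both models are. The main result therefore needs a further argument.

**Theorem 2.** *Let $X^1,X^2$ satisfy Assumptions A.1–A.3 with the same linear part. Then (6) holds if and only if $X^2$ is a relabeling of $X^1$.*

Common modeling restrictions remove the remaining ambiguity.

**Corollary 1.** *Under the hypotheses of Theorem 2, (6) implies $\mu^1=\mu^2$ and $\nu^1=\nu^2$ on $[0,\Delta]\times\mathbb R^m$ in each of the following cases:*

*(a) the two drifts are the same;*

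*(b) $\nu^1_0$ is irreducible, and the two diffusion matrices are either the same or both independent of time.*

So irreducibility, which complicates density expansions, helps with identification. The hypothesis on the linear part can be dropped under the eigenvalue restriction that Yang et al. (2017) impose on their bivariate Ornstein-Uhlenbeck examples.

**Proposition 1.** *Let $X^1,X^2$ satisfy Assumptions A.1 and A.2 and (6). If both linear parts are constant in time and $A^1,A^2$ have real eigenvalues, then the linear parts are equal.*

## 3 The Maximum Likelihood Estimator at a Fixed Sampling Interval

Let the coefficients depend on a parameter $\theta$ in a compact metric space $\Theta$, which may be infinite-dimensional, and let them repeat with period $\Delta$. An intraday pattern observed once a day is an example: every observation falls at the same phase. Let $\hat\theta_n$ maximize
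$$\ell_n(\theta)=\sum_{i=1}^n\log p\big(\Delta,X(i\Delta)\,\big|\,0,X((i-1)\Delta);\theta\big),$$
and let $\theta_0$ be the true value.

**Theorem 3.** *Suppose that the coefficients are continuous on $[0,\Delta]\times\mathbb R^m\times\Theta$ and satisfy Assumptions A.1–A.3, the first two uniformly in $\theta$. Suppose that the linear parts are constant in time and bounded in $\theta$, that every $A(\theta)$ has real eigenvalues, and that those of $A(\theta_0)$ are negative. Then, almost surely, the distance from $\hat\theta_n$ to*
$$\Theta_0=\{\theta:\ \text{model }\theta\text{ is a relabeling of model }\theta_0\}$$
*tends to zero. If in addition distinct parameters give distinct coefficients, and case (a) or (b) of Corollary 1 applies to every pair $(\theta_0,\theta)$, then $\hat\theta_n\to\theta_0$ almost surely.*

## 4 Examples

**Model 1. A bivariate irreducible model with a pattern inside the sampling interval.**
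$$dX=\Big(-\kappa X+C(t)\frac{X}{\langle X\rangle}\Big)dt+\sigma\sqrt{1+\frac{\rho}{\langle X\rangle^2}}\,dW,\qquad \sigma,\rho>0 .$$
Here $\kappa$ has positive real eigenvalues and $C(t)$ is a matrix of trigonometric polynomials with period $\Delta$. The diffusion matrix is irreducible because $\log(1+\rho\langle x\rangle^{-2})$ is not harmonic. By Proposition 1 and Corollary 1(b), the parameters $\kappa,\sigma,\rho$ and every Fourier coefficient of $C$ are identified, whatever $\Delta$ is.

**Model 2. The Ornstein-Uhlenbeck model with a moving mean.**
$$dX=\kappa(\alpha(t)-X)\,dt+dW .$$
Only the weighted average $\int_0^\Delta e^{\kappa t}\kappa\alpha(t)\,dt$ of $\alpha$ is identified. This agrees with Theorem 2, since two means with the same average are related by a translation $\Phi_t(x)=x+c(t)$ with $c(0)=c(\Delta)=0$. Irreducibility therefore cannot be dropped from Corollary 1(b).

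**Model 3. The limiting case $\delta=0$.** Let $\mu^1=\mu^2=0$, $\nu^1=I_2$ and $\nu^2=I_2+\frac12\cos(2\pi t/\Delta)\,\mathrm{diag}(1,-1)$. Both models satisfy Assumption A.2 with $(A,N)=(0,I_2)$ if $\delta=0$ is allowed. Condition (6) holds, but $\nu^1_0\ne\nu^2_0$, so neither model is a relabeling of the other. The requirement $\delta>0$ is thus sharp.

## 5 Conclusion

Among uniformly elliptic, asymptotically linear, time-analytic diffusions, aliasing has only two sources: the linear part at infinity and changes of the state variable. The proof uses extreme transitions and gives no rate of estimation. It does not cover the CIR, Heston or GARCH models, whose volatilities degenerate, or nonlinearities that keep oscillating at infinity. For coefficients that are only smooth in time, we prove identification of the time derivatives at the initial date and nothing further.

## A The Assumptions and Proofs

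### A.1 The Assumptions

**Assumption A.1.** The coefficients are smooth on $[0,\Delta]\times\mathbb R^m$, and $\nu\ge c_0I$ for some $c_0>0$.

**Assumption A.2.** There are $\delta\in(0,1)$ and smooth matrix functions $A(t),N(t)$ such that $\mu-A(t)x\in\Sigma^{1-\delta}$ and $\nu-N(t)\in\Sigma^{-\delta}$.

Under these two assumptions $\mu$ is Lipschitz, and $\nu^{1/2}$ is bounded and Lipschitz. Hence (1) is well posed, and $\sup_t|X(t)|$ has Gaussian tails.

**Assumption A.3.** The coefficients extend holomorphically in $t$ to a complex neighborhood $U$ of $[0,\Delta]$. On $U\times\mathbb R^m$, the functions $\nu$ and $\mu/\langle x\rangle$ and all $x$-derivatives of $\mu$ and $\nu$ of positive order are bounded.

No analyticity in $x$ is required.

### A.2 Technical Lemmas

In Lemmas 1–5 we consider one model that satisfies Assumptions A.1 and A.2 with $A=0$. Fix a unit vector $\xi$ and put
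$$r=\xi\cdot x,\qquad E(s)=\tfrac12N(s)(\xi,\xi),\qquad E_0=E(0),\qquad u=e^{S/\varepsilon},$$
with $S$ as in (3). We truncate the drift by setting $\mu_\varepsilon=\chi(\varepsilon^{1+\delta/2}x)\mu$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. Then $\mu_\varepsilon$ is bounded in $\Sigma^{1-\delta}$, and $\varepsilon\mu_\varepsilon=O(\varepsilon^{\delta/2})$ in $\Sigma^0$.

Let $\hat X,\hat{\mathcal L},\hat u$ refer to the truncated model, and define
$$H(s,x,p)=\tfrac12\nu(p,p)+\varepsilon\mu_\varepsilon\cdot p,\qquad \mathcal Q[T]=\varepsilon\partial_sT+H(s,x,\nabla T)+\tfrac\varepsilon2\nu:\nabla^2T .$$
Then $(\partial_s+\hat{\mathcal L})e^{T/\varepsilon}=\varepsilon^{-2}\mathcal Q[T]e^{T/\varepsilon}$. An $\varepsilon$-dependent function $F$ on $[0,\Delta]\times\{r\ge R_0\}$ is said to have *order $k$* if, uniformly in small $\varepsilon$,
$$|(\Delta-s)^i\partial_s^i\partial_x^\alpha F|\le C_{i\alpha}r^{k-|\alpha|}\qquad\text{for all }i,\alpha.$$

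**Lemma 1.** *For some $R_0$ and all small $\varepsilon$, there are functions $T_0,T_1,\dots$ on $[0,\Delta]\times\{r\ge R_0\}$ such that $\nabla T_0-\xi$ and $T_1,T_2,\dots$ have order $-\delta$. For every $M$, the sum $T=\sum_{n=0}^{M+1}\varepsilon^nT_n$ satisfies*
$$T(\Delta,x)=\xi\cdot x,\qquad \mathcal Q[T]=O(\varepsilon^{M+2}).$$
*Moreover, $\varepsilon\partial_sT+E$ is uniformly $O(r^{-\delta})+o(1)$, and tends to $0$ in $C^\infty_{\rm loc}([0,\Delta)\times\{r\ge R_0\})$.*

*Proof.* We first solve Hamilton's equations for $H$, in time sped up by $1/\varepsilon$, with initial position $x$ and final momentum $\xi$. Fix $(s_0,x_0)$, and put $r_0=\xi\cdot x_0$, $\tau_*=(\Delta-s_0)/\varepsilon$ and $\ell(\tau)=r_0+\tau$. Parametrize nearby starting points by
$$s=\Delta-z(\Delta-s_0),\qquad x=x_0+r_0w,$$
with $(z,w)$ near $(1,0)$. With $t=\Delta-z\varepsilon(\tau_*-\tau)$, the equations on $[0,\tau_*]$ are
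$$y(\tau)=x+z\int_0^\tau\partial_pH(t,y,p),\qquad p(\tau)=\xi+z\int_\tau^{\tau_*}\partial_xH(t,y,p).$$
Substituting $y=x+z\int_0^\tau N\xi+\ell\eta$ and $p=\xi+\pi$ gives
$$\eta=\frac z\ell\int_0^\tau N\pi+\frac z\ell\int_0^\tau\big[(\nu-N)p+\varepsilon\mu_\varepsilon\big],\qquad \pi=z\int_\tau^{\tau_*}\partial_xH. \tag{8}$$

For $(\eta,\pi)$ in a small fixed ball of the supremum norm, we have $|y|\ge\xi\cdot y\ge c\ell$. Every derivative of $y$ in $(\eta,z,w)$ is $O(\ell)$, while every spatial derivative of a coefficient gains a factor $\ell^{-1}$. Hence the second term in the equation for $\eta$ is $O(r_0^{-\delta}+\varepsilon^{\delta/2})$, together with all its derivatives in $(\eta,\pi,z,w)$. Likewise, the right side of the equation for $\pi$ and its derivatives are bounded by
$$C\int_0^{\tau_*}(\ell^{-1-\delta}+\varepsilon\ell^{-\delta})\,d\tau\le Cr_0^{-\delta}.$$
Insert the equation for $\pi$ into the first term of the equation for $\eta$. For $R_0$ large and $\varepsilon$ small, (8) becomes a contraction. Its solution is smooth in $(z,w)$ with uniformly bounded derivatives, and $\pi$ and its derivatives are $O(r_0^{-\delta})$.

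By uniqueness, these characteristics do not depend on the base point, and the final segment of one is another. Also $r$ increases along them. At the base point, define
$$T_0=\xi\cdot y(\tau_*)-\int_0^{\tau_*}\tfrac12\nu(p,p)\,d\tau .$$
The first variation formula gives $\nabla T_0=p(0)$ and $\varepsilon\partial_sT_0+H(s,x,\nabla T_0)=0$. In particular, $\nabla T_0-\xi$ has order $-\delta$.

For $n\ge1$, let $T_n$ be the integral along the characteristic of
$$F_n=\tfrac12\nu:\nabla^2T_{n-1}+\tfrac12\sum_{i=1}^{n-1}\nu(\nabla T_i,\nabla T_{n-i}),$$
so that $(\varepsilon\partial_s+\partial_pH\cdot\nabla)T_n=-F_n$. By induction $F_n$ has order $-1-\delta$. Differentiating $z\int_0^{\tau_*}F_n(t,y)\,d\tau$ in $(z,w)$ then shows that $T_n$ has order $-\delta$. The terms of $\mathcal Q[T]$ cancel through the power $\varepsilon^{M+1}$.

Finally, $\varepsilon\partial_sT+E=E-H(s,x,\nabla T_0)+O(\varepsilon)$, which is $O(r^{-\delta})+o(1)$. Locally in $s<\Delta$, this function has bounded derivatives, and its spatial gradient $\varepsilon\partial_s\nabla T$ is $O(\varepsilon)$. Every limit is therefore independent of $x$, and letting $r\to\infty$ shows that it is zero. ∎

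**Lemma 2.** *Fix $R$ large and put $K=\{r\ge R+2\}$. There is a smooth function $\hat T$ on $[0,\Delta]\times\mathbb R^m$, uniformly Lipschitz in $x$, such that $\hat T=T$ on $K$, $|\nabla\hat T|\le CR^{-\delta}$ on $\{r\le R+1\}$, and $\mathcal Q[\hat T]\le C\varepsilon^{M+2}$. Moreover,*
$$\hat u\le(1+C\varepsilon^M)e^{\hat T/\varepsilon}\ \text{ everywhere},\qquad \hat u=(1+O(\varepsilon^M))e^{T/\varepsilon}\ \text{ on }[0,\Delta]\times K.$$

*Proof.* Choose a smooth nondecreasing $\vartheta\ge R$ that is constant for $r\le R$ and equals $r$ for $r\ge R+1$. Choose a smooth $G$ with the following properties:

- $G=0$ for $r\ge R+2$, and $G=e^{-1/(R+2-r)}$ just below $R+2$;
- $-1\le G'<0$ for $r<R+2$, and $G'=-1$ for $r\le R+1$.

Set
$$\hat T(s,x)=T\big(s,x+(\vartheta(r)-r)\xi\big)+r-\vartheta(r)+G(r).$$
For $r\le R+1$ the gradient is $O(R^{-\delta})$, so $\mathcal Q[\hat T]=-E+O(R^{-\delta})+o(1)<0$. For $r\ge R+1$ we have $\hat T=T+G$. Using $G'^2\le|G'|$, we get
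$$\mathcal Q[\hat T]\le\mathcal Q[T]-c|G'|+C\varepsilon|G''| .$$
The last two terms can have a positive sum only when $R+2-r\le C\sqrt\varepsilon$, and there they are smaller than any power of $\varepsilon$. Since $\hat T(\Delta,x)\ge\xi\cdot x$, comparison gives the upper bound.

On $\{r\ge R\}$ we also have $\mathcal Q[T-r]<0$. Hence
$$e^{T/\varepsilon-C\varepsilon^M(\Delta-s)}-e^{(T-r+R)/\varepsilon}$$
is a subsolution there. It has exponential growth, is nonpositive on $\{r=R\}$, and is at most $\hat u$ at $s=\Delta$. It therefore lies below $\hat u$, which gives the lower bound on $K$. ∎

Fix $x_*\in K$ and put $c_\varepsilon=T_0(0,x_*)$. By Lemma 1, every sequence $\varepsilon\to0$ has a subsequence along which
$$\hat T(\varepsilon\tau,x)-c_\varepsilon\to b(x)-E_0\tau\qquad\text{in }C^\infty_{\rm loc}([0,\infty)\times\mathbb R^m), \tag{9}$$
with $b$ independent of $M$. From now on we work along such a subsequence. The limit satisfies $\frac12\nu_0(\nabla b,\nabla b)\le E_0$. On $K$ equality holds and $\nabla b=\xi+O(r^{-\delta})$. On $\{r\le R+2\}$ we have $b(x)\le C_R+CR^{-\delta}|x|$.

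Let $d$ be the distance of the metric $g$, let $a=\sqrt{2E_0}$, and define the Busemann-type function
$$B(x)=\sup_{y\in K}\,[\,b(y)-a\,d(x,y)\,].$$
Since $b$ is $a$-Lipschitz for $d$, so is $B$, and $B=b$ on $K$. The *momentum* of a geodesic $\gamma$ is $g\dot\gamma$.

**Lemma 3.** *From every $x$ there issues a geodesic $\gamma:[0,\infty)\to\mathbb R^m$ of speed $a$ with $B(\gamma(\tau))=B(x)+a^2\tau$, whose momentum tends to $\xi$. We call it a ray. Near $\gamma(\tau)$, for every $\tau>0$, the function $B$ is smooth and $\frac12\nu_0(\nabla B,\nabla B)=E_0$. The momentum of $\gamma$ there is $\nabla B$.*

*Proof.* If $x\in K$, follow $\dot\gamma=\nu_0\nabla b$. This curve stays in $K$, and $r\to\infty$ along it.

If $x\notin K$, the Lipschitz property of $b$ lets us restrict the supremum to $\partial K$. It is attained there because $R$ is large. Follow a shortest geodesic to a maximizer, and continue as in the first case. In both cases $B$ grows at the largest rate that its Lipschitz constant allows, so $\gamma$ is a minimizing geodesic.

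Take $\tau_1>\tau$ with $\gamma(\tau_1)$ in the interior of $K$, and let $F=\{B\ge B(\gamma(\tau_1))\}$. Since a ray issues from every point,
$$B=B(\gamma(\tau_1))-a\,d(\cdot,F)\qquad\text{outside }F .$$
The boundary of $F$ is smooth near $\gamma(\tau_1)$, and $\gamma$ is a shortest path from $x$ to $F$. An interior point of such a path is not a focal point and has no second shortest path to $F$. Hence $d(\cdot,F)$ is smooth near $\gamma(\tau)$, and the remaining claims follow. ∎

**Lemma 4.** *Let $\gamma$ be a ray and $\tau_0>0$. On a neighborhood of $\gamma(\tau_0)$, all derivatives of $\nabla S$ in $(s,x)$ at $s=0$ are bounded as $\varepsilon\to0$. Moreover,*
$$\nabla S(0,\cdot)\to\nabla B\ \text{ in }C^\infty,\qquad \varepsilon\,\partial_s^{k+1}S(0,\cdot)\to-E^{(k)}(0)\ \text{ for every }k\ge0 .$$

*Proof.* *Step 1: extension of $T$ along the ray.* Take $\tau_1>\tau_0$ with $\gamma(\tau_1)$ in the interior of $K$. Flow the graph of $\nabla T_0$ near $(0,\gamma(\tau_1))$ backward under
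$$\dot s=\varepsilon,\qquad \dot y=\partial_pH,\qquad \dot p=-\partial_xH .$$
Over bounded times this flow is smooth in $(s,\varepsilon)$. At $s=\varepsilon=0$ it produces the graph of $\nabla B$ near $\gamma([\tau_0,\tau_1])$, by Lemma 3. By the inverse function theorem, for small $\varepsilon$ it still produces a graph over $[0,s_1]\times\mathcal T$, where $s_1>0$ and the tube $\mathcal T$ around that segment are fixed.

This continues $T_0$ from the far end of the tube to all of it, and the transport equations continue the $T_n$. On the tube, $T$ will denote this continuation. The functions $\nabla T$ and $\varepsilon^{-M-2}\mathcal Q[T]$ have bounded derivatives of all orders. Also $\varepsilon\partial_sT+E\to0$ in $C^\infty$, because this holds at the far end and the spatial gradient is $O(\varepsilon)$. Consequently $T(\varepsilon\tau,x)-c_\varepsilon\to B(x)-E_0\tau$ on $\mathcal T$.

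*Step 2: a crude upper bound.* We claim that, locally uniformly in $(\tau,x)$,
$$\varepsilon\log\hat u(\varepsilon\tau,x)-c_\varepsilon\le B(x)-E_0\tau+o(1). \tag{10}$$
Suppose that $f$ is Lipschitz with $\frac12\nu_0(\nabla f,\nabla f)\le e$ almost everywhere. Mollifying $f$ and applying Itô's formula gives, for fixed $\tau'$,
$$\varepsilon\log\mathbb E^{\varepsilon\tau,x}\exp\big(f(\hat X(\varepsilon\tau+\varepsilon\tau'))/\varepsilon\big)\le f(x)+e\tau'+o(1). \tag{11}$$
Let $C'$ exceed the Lipschitz constant of $\hat T$. By (9), for every fixed $n$ and uniformly in $y$,
$$\hat T(\varepsilon\tau+\varepsilon\tau',y)-c_\varepsilon+E_0(\tau+\tau')\le\max\big\{B(y),\ C_R+CR^{-\delta}|y|,\ C'|y|-n\big\}+o(1).$$
Apply the Markov property, the upper bound in Lemma 2, and (11) to each of these three functions. For the first we may take $e=E_0$, and for the second $e=E_0/2$. Taking $\tau'$ large and then $n$ large leaves only the contribution of $B$. This proves (10).

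*Step 3: the precise estimate.* In the time variable $\tau=s/\varepsilon$, the ratio $v=\hat ue^{-T/\varepsilon}$ solves
$$\partial_\tau v+(\nu\nabla T+\varepsilon\mu)\cdot\nabla v+\tfrac\varepsilon2\nu:\nabla^2v+\varepsilon^{-1}\mathcal Q[T]v=0 \tag{12}$$
on the tube. The associated diffusion has noise of size $\sqrt\varepsilon$, and its drift converges to $\nu_0\nabla B$. Start it near $\gamma(\tau_0)$ at a time $\tau\le1$. Stop it after time $\tau_1-\tau_0$, or earlier if it leaves a slightly smaller tube.

By Gronwall's inequality and the exponential martingale inequality, it stops near $\gamma(\tau_1)$ except on an event of probability at most $Ce^{-c/\varepsilon}$. Near $\gamma(\tau_1)$ we have $v=1+O(\varepsilon^M)$ by Lemma 2. On the exceptional event $v\le e^{o(1)/\varepsilon}$ by (10). The Feynman-Kac formula therefore gives $v=1+O(\varepsilon^M)$ near $\gamma(\tau_0)$ for $0\le s\le\varepsilon$.

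*Step 4: derivatives.* The processes $X$ and $\hat X$ agree until they leave the ball of radius $\varepsilon^{-1-\delta/2}$. From a bounded starting point, this happens with probability at most $C\exp(-c\varepsilon^{-2-\delta})$. For both processes the second moment of the exponential in (3) is at most $\exp(C\varepsilon^{-2})$, and $|T|\le C/\varepsilon$ on the tube. By the Cauchy-Schwarz inequality, the conclusion of Step 3 also holds for $v=ue^{-T/\varepsilon}$, which solves (12) as well.

In the variables $(\tau/\varepsilon,x/\varepsilon)$, equation (12) is uniformly parabolic with bounded smooth coefficients. Interior estimates give
$$\partial_s^i\partial_x^\alpha(v-1)=O(\varepsilon^{M-2i-|\alpha|})\qquad\text{at }s=0 .$$
Since $S=T+\varepsilon\log v$ and $M$ is arbitrary, the lemma follows from Step 1. ∎

**Lemma 5.** *Fix $x$. Let $\Pi_x(p)$ be the limiting momentum of the geodesic issued from $x$ with momentum $p$, whenever this limit exists and is nonzero.*

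*(i) If $\xi\cdot x$ is large, then $\Pi_x$ is defined and injective on a fixed ball around $\xi$.*

*(ii) Let $Q$ be a quadratic form. If for every unit vector $\xi$ there is a $p$ with $\Pi_x(p)=\xi$ and $Q(p)=0$, then $Q=0$.*

*Proof.* Along a geodesic $(y,p)$ of bounded energy, $|\dot p|\le C\langle y\rangle^{-1-\delta}$. Suppose that $r=\xi\cdot y(0)$ is large and $p(0)$ is close to $\xi$. A continuity argument then shows that $p$ stays close to $\xi$, that $|y|\ge c\ell$ with $\ell=r+\tau$, and that $p$ converges.

A variation $(y',p')$ of such a geodesic satisfies
$$|\dot y'|\le C|p'|+C\ell^{-1-\delta}|y'|,\qquad |\dot p'|\le C\ell^{-1-\delta}\big(|p'|+|y'|/\ell\big).$$
The first inequality gives $|y'(\tau)|\le C|y'(0)|+C\tau\sup_{[0,\tau]}|p'|$. The second and Gronwall's inequality then give
$$\sup_\tau|p'(\tau)-p'(0)|\le Cr^{-\delta}\big(|p'(0)|+|y'(0)|\big).$$
Taking $y'(0)=0$ proves (i).

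Every geodesic with a nonzero limiting momentum eventually enters this regime, after rescaling its speed. Hence $\Pi_x$ has an open domain and is locally Lipschitz. It is also positively homogeneous. Under the hypothesis of (ii), the image of $\{Q=0\}$ is $\mathbb R^m\setminus\{0\}$. So $\{Q=0\}$ is not a null set, and $Q=0$. ∎

We now allow a general $A(t)$, and write $P_{t,t'}f(x)=\mathbb E^{t,x}[f(X(t'))]$.

**Lemma 6.** *Let Assumptions A.1 and A.2 hold, and let $f\in C_c^\infty(\mathbb R^m)$.*

*(i) Each derivative of $P_{t,t'}f(x)$ in $(t,x)$ is $O(e^{-c|x|^2})$, uniformly in $0\le t\le t'\le\Delta$.*

*(ii) Under Assumption A.3, $P_{t,t'}f(x)$ extends holomorphically in $(t,t')$ near every real point with $0\le t<t'\le\Delta$. The extension and its $x$-derivatives are $O(e^{-c|x|^2})$.*

*(iii) Under Assumption A.3, fix $t\in[0,\Delta]$. A distribution $\Lambda$ with finite support that annihilates $P_{t,\Delta}f$ for all $f\in C_c^\infty$ is zero.*

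*Proof.* Let $\beta(t)=e^{-k(\Delta-t)}$ with $k$ large. Since $\mu$ grows at most linearly, for $\lambda\in\{1,2\}$ we have
$$(\partial_t+\mathcal L)e^{-\lambda\beta|x|^2}\le(C-c|x|^2)e^{-\lambda\beta|x|^2}. \tag{13}$$
Comparison gives $|P_{t,t'}f|\le Ce^{-2\beta(t)|x|^2}$. Local Schauder estimates bound the derivatives in the same way, up to powers of $\langle x\rangle$. This proves (i).

For (ii), put $v=e^{\beta(t)|x|^2}P_{t,t'}f$. It solves an equation $\partial_tv+\mathcal A(t)v=0$ with leading part $\frac12\nu:\nabla^2$. The first-order coefficient has linear growth and bounded divergence. By (13), the zeroth-order coefficient is at most $C-c|x|^2$, and it grows at most quadratically. The form of $-\mathcal A(t)$ is therefore bounded on
$$V=\{v\in H^1:\ |x|v\in L^2\},$$
and it is coercive after adding a multiple of the $L^2$ inner product.

The function $\bar v(\lambda)=v(t'-\lambda(t'-t))$, $0\le\lambda\le1$, solves
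$$\partial_\lambda\bar v-(t'-t)\mathcal A\big(t'-\lambda(t'-t)\big)\bar v=0,\qquad \bar v(0)=e^{\beta(t')|x|^2}f .$$
By Lions' theorem (Lions and Magenes, 1972, Chapter 3), for real $t<t'$ the two left sides define an isomorphism
$$L^2(0,1;V)\cap H^1(0,1;V')\to L^2(0,1;V')\times L^2 .$$
This operator depends holomorphically on $(t,t')$, and hence so does its inverse nearby. Thus $v=\bar v(1)$ is holomorphic with values in $L^2$.

The equation $\mathcal A(t)v=-\partial_tv$ persists for complex times. Alternating Cauchy's estimates with interior elliptic estimates on unit balls bounds $v$ and each of its $x$-derivatives by a power of $\langle x\rangle$. Multiplying by $e^{-\beta(t)|x|^2}$ proves (ii).

For (iii), the case $t=\Delta$ is trivial. If $t<\Delta$, the function $t'\mapsto\Lambda(P_{t,t'}f)$ is analytic on $(t,\Delta]$. By the Itô-Taylor formula, its $n$-th derivative is $\Lambda\big(P_{t,t'}(\partial_{t'}+\mathcal L)^nf\big)$, which vanishes at $t'=\Delta$. So the function vanishes identically, and $t'\downarrow t$ gives $\Lambda(f)=0$. ∎

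### A.3 The Proofs

**Proof of Theorem 1.** For (i) and (ii) we may assume $A=0$. Indeed, let $\Gamma'=A\Gamma$ and $\Gamma(0)=I$, and replace $X^i$ by $\Gamma^{-1}X^i$. This preserves the hypotheses and leaves $\nu^i_0$, $h$ and $Z$ unchanged.

Fix $\xi$, and choose a subsequence along which (9) holds for both models. Let $O^i$ be the union of the neighborhoods given by Lemma 4 for model $i$. It is open, and it is dense because a ray issues from every point. By (6),
$$S^1(0,\cdot)=S^2(0,\cdot),$$
so $\nabla B^1=\nabla B^2$ on $O^1\cap O^2$.

We use the following observation twice. Let $Q(x,\cdot)$ be a quadratic form, continuous in $x$ and independent of $\xi$. Suppose that, for every $\xi$, we have $Q(x,\nabla B^1(x))=0$ on $O^1\cap O^2$. By continuity this holds on $O^1$, hence along the rays of the first model, and hence for their initial momenta. Lemma 5(ii) then gives $Q=0$.

(i) On $O^1\cap O^2$, both $\nu^1_0(\nabla B^1,\nabla B^1)$ and $\nu^2_0(\nabla B^1,\nabla B^1)$ equal $2E_0$. Apply the observation to $Q=\nu^2_0-\nu^1_0$.

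(ii) Subtracting the two equations (4), we find that $D=S^2-S^1$ satisfies
$$\varepsilon\partial_sD+\mathcal BD+F=0, \tag{14}$$
where
$$\mathcal B=\tfrac12\nu^1(\nabla S^1+\nabla S^2,\nabla\,\cdot\,)+\varepsilon\mathcal L^1,\qquad F=\tfrac12(\nu^2-\nu^1)(\nabla S^2,\nabla S^2)+\varepsilon(\mathcal L^2-\mathcal L^1)S^2 .$$
We work at $s=0$, locally on $O^1\cap O^2$, and write $S$ for the common value of $S^1$ and $S^2$ there. By (7) and Lemma 4, $\partial_s^kF=0$ for $k<j-1$, while
$$\partial_s^{j-1}F=\varepsilon(j-1)!\,Z\cdot\nabla S,\qquad \partial_s^jF=\tfrac{j!}2h(\nabla S,\nabla S)+O(\varepsilon).$$
Since $D(0,\cdot)=0$, successive differentiation of (14) gives $\partial_s^kD=0$ for $k<j$, and then $\partial_s^jD=-(j-1)!\,Z\cdot\nabla S$. One more differentiation gives
$$\varepsilon\,\partial_s^{j+1}D=(j-1)!\Big[\nu_0\big(\nabla S,\nabla(Z\cdot\nabla S)\big)-\tfrac j2h(\nabla S,\nabla S)\Big]+O(\varepsilon). \tag{15}$$

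The two models share the function $E$. By Lemma 4, the left side of (15) therefore tends to zero. Differentiating $\nu_0(\nabla B^1,\nabla B^1)=2E_0$ in the direction $Z$ shows that
$$\nu_0\big(\nabla B^1,\nabla(Z\cdot\nabla B^1)\big)=\tfrac12(\mathcal KZ)(\nabla B^1,\nabla B^1).$$
So the limit of (15) is $(\mathcal KZ-jh)(\nabla B^1,\nabla B^1)=0$, and the observation gives $jh=\mathcal KZ$.

(iii) We return to the original variables. By (i), the expansion (7) holds with $j=1$. Suppose that it holds for some $j$; then $Z\in\Sigma^{1-\delta}$. Let $\varphi_\lambda$ be the flow of $Z$, and put $\Phi_t=\varphi_{\lambda(t)}$, where $\lambda(t)=t^j/j$ near $0$ and $\lambda(\Delta)=0$.

Differentiating the flow equation shows that $\Phi-\mathrm{id}$ and $\Phi^{-1}-\mathrm{id}$ belong to $\Sigma^{1-\delta}$. By (2), the relabeled model satisfies Assumptions A.1 and A.2 with the same linear part, and
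$$\tilde\nu=\nu^1+\frac{t^j}{j}\mathcal KZ+O(t^{j+1}),\qquad \tilde\mu=\mu^1+t^{j-1}Z+O(t^j).$$
By (ii), the relabeled model and $X^2$ satisfy (7) with $j+1$ in place of $j$. They still satisfy (6), so the claim follows by induction. ∎

**Proof of Theorem 2.** A relabeling clearly satisfies (6). Conversely, assume (6). For real $f\in C_c^\infty$ put $u^i_f(t,\cdot)=P^i_{t,\Delta}f$. For $n\ge1$ and $f_1,\dots,f_n$, define
$$I^i(t)=\int_{\mathbb R^m}\prod_{k=1}^nu^i_{f_k}(t,x)\,\frac{dx}{\sqrt{\det\nu^i(t,x)}} .$$
By (2) and the change of variables formula, this integral is invariant under relabeling.

*Step 1: $I^1=I^2$.* Given $J$, compute $I^1$ using the relabeling in Theorem 1(iii). Its functions $u_f$ agree with $u^2_f$ at $t=0$, by (6). The equation $\partial_tu=-\mathcal Lu$ shows that their first $J$ time derivatives agree there as well. By Lemma 6(i), $I^1-I^2=O(t^J)$.

Now $J$ is arbitrary. By Lemma 6(ii), applied to the original models, both integrals are analytic on $[0,\Delta)$, including at $0$. They are also continuous at $\Delta$. Hence $I^1=I^2$ on $[0,\Delta]$.

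*Step 2: construction of $\Phi$.* Fix $t$ and let $F^i=(u^i_{f_1},\dots,u^i_{f_n})(t,\cdot)$. Push forward the finite measure $|F^i|^2(\det\nu^i)^{-1/2}dx$ by the bounded map $F^i$. By Step 1, applied with repetitions among the $f_k$, the two image measures have the same moments. They are therefore equal. Since $F^i$ is continuous and vanishes at infinity, comparing their supports gives
$$F^1(\mathbb R^m)\cup\{0\}=F^2(\mathbb R^m)\cup\{0\}.$$

Given $x$, fix $f_1$ with $u^1_{f_1}(t,x)\ne0$. For every choice of $f_2,\dots,f_n$, the set $\{x':F^2(x')=F^1(x)\}$ is nonempty and compact. By the finite intersection property, there is a point $\Phi_t(x)$ such that
$$u^2_f(t,\Phi_t(x))=u^1_f(t,x)\qquad\text{for all }f\in C_c^\infty . \tag{16}$$
This point is unique, by Lemma 6(iii) applied to a difference of point masses. By symmetry, $\Phi_t$ is a bijection. Uniqueness also gives $\Phi_0=\Phi_\Delta=\mathrm{id}$.

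*Step 3: $\Phi$ is a relabeling.* If $(t_n,x_n)\to(t,x)$, then (16) for $f_1$ and Lemma 6(i) keep $\Phi_{t_n}(x_n)$ bounded. Every limit point satisfies (16), so $\Phi$ is continuous.

By Lemma 6(iii), the gradients $\nabla u^2_f(t,x')$ span $\mathbb R^m$ at every point. Choose $m$ independent ones and apply the implicit function theorem to (16). This shows that $\Phi$ is smooth in $(t,x)$, and by symmetry so is its inverse.

The pullback of $\partial_t+\mathcal L^2$ under $(t,x)\mapsto(t,\Phi_t(x))$ has the form $\partial_t+\mathcal L'$, and it annihilates every $u^1_f$. At each point, $\mathcal L'-\mathcal L^1$ is then a distribution of the kind in Lemma 6(iii). Hence $\mathcal L'=\mathcal L^1$, which is (2). ∎

**Proof of Corollary 1.** By analyticity, it suffices to show inductively that $h=0$ and $Z=0$ in (7) for every $j$. In case (a) we have $Z=0$, and Theorem 1(ii) gives $h=0$.

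In case (b) we have $\nu^1=\nu^2$, using Theorem 1(i) when both are independent of time. Hence $h=0$ and $\mathcal KZ=0$. The flow $\varphi_\lambda$ of $Z$ thus consists of isometries of $g$. Since $Z\in\Sigma^{1-\delta}$, we have $\nabla\varphi_\lambda\to I$ at infinity, so these isometries preserve limiting momenta.

Fix $\xi$ and take $b$ and $B$ as in Lemma 3. For $\xi\cdot x$ large and $\lambda$ small, the map $\Pi_x$ sends both $\nabla b(x)$ and $\nabla(b\circ\varphi_\lambda)(x)$ to $\xi$. By Lemma 5(i) these two vectors are equal. Differentiating in $\lambda$ shows that $Z\cdot\nabla b$ equals a constant $c$ on a far half-space.

Because the flow of $Z$ is isometric, $Z\cdot p$ is conserved along geodesics. It therefore equals $c$ along every ray. At a point where $B$ is differentiable, $\nabla B$ is the initial momentum of the ray. Thus $Z\cdot\nabla B=c$ almost everywhere, and
$$B(\varphi_\lambda(x))=B(x)+c\lambda .$$

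The norm of the curvature is invariant under $\varphi_\lambda$ and tends to zero at infinity. By irreducibility it is nonzero at some point, and the orbit of that point is bounded. Hence $c=0$. This holds for every $\xi$, so Lemma 5(ii) with $Q(p)=(Z(x)\cdot p)^2$ gives $Z=0$. ∎

**Proof of Proposition 1.** Consider either model, and let $\bar x(t)$ solve $\dot{\bar x}=\mu(t,\bar x)$ with $\bar x(0)=x$. As $|x|\to\infty$, we have $\bar x(t)=e^{At}x+o(|x|)$ uniformly in $t$. The moments of $\sup_t|X(t)-\bar x(t)|$ are bounded uniformly in $x$.

Since $\nabla\mu\to A$ and $\nu\to N$ at infinity, Gronwall's inequality shows that $X-\bar x$ converges in $L^2$ to the solution of $dY=AY\,dt+N^{1/2}dW$, $Y(0)=0$. Here we take $\sigma=\nu^{1/2}$. Therefore
$$\mathbb E^{0,x}X(\Delta)=e^{A\Delta}x+o(|x|),\qquad \mathrm{Cov}^{0,x}X(\Delta)\to\int_0^\Delta e^{As}Ne^{A^\top s}ds. \tag{17}$$
A matrix with real eigenvalues is the principal logarithm of its exponential, so the density determines $A$. The linear map taking $N$ to the integral in (17) has eigenvalues $\int_0^\Delta e^{(\lambda_i+\lambda_j)s}ds>0$, where the $\lambda_i$ are the eigenvalues of $A$. So the density determines $N$ as well. ∎

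**Proof of Theorem 3.** For a uniformly elliptic, bounded, Hölder diffusion matrix and a drift of linear growth, the transition density obeys two-sided Gaussian bounds centered at the flow of the mollified drift (Menozzi, Pesce and Zhang, 2021, Theorem 1.2). Hence, uniformly in $\theta$,
$$|\log p(\Delta,x'|0,x;\theta)|\le C(1+|x|^2+|x'|^2).$$
The density is jointly continuous in $(x,x',\theta)$, by stability of (1) and interior parabolic estimates.

Under $\theta_0$, the observations form a time-homogeneous Markov chain with a positive continuous transition density. By (17) and the stability of $A(\theta_0)$, the chain has a quadratic Lyapunov function. It is therefore positive Harris recurrent, and its invariant law has finite second moments and a positive density (Meyn and Tweedie, 1993).

The ergodic theorem and the compactness of $\Theta$ show that $\ell_n(\theta)/n$ converges almost surely, uniformly in $\theta$, to its stationary expectation. This limit is continuous. By Jensen's inequality, it is maximal exactly when the transition density equals the true one. By Proposition 1 and Theorem 2, its set of maximizers is $\Theta_0$, which proves the first claim. The second follows from Corollary 1. ∎
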